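# A Short Proof of the Suboptimality Bound for Safe Output Feedback Design from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller computed from noisy data should respect the constraints of the real system and cost little more than one computed from an exact model. Furieri, Guo, Martin and Ferrari-Trecate gave such an output-feedback design for finite-horizon linear-quadratic problems with polytopic constraints and unit weights. If the model mismatch is small and a tightened model-based problem is feasible, its relative suboptimality is at most a term linear in the mismatch plus a term due to the tightening. We give a short, self-contained proof of this theorem. We observe that the tightened constraints say exactly that the loop is safe under larger measurement noise. Since changing the plant amounts to changing this noise, the feasibility argument reduces to one norm estimate, and the same exchange yields the cost bounds. Under the original hypotheses, the proof gives smaller constants.

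## I. Introduction

When a system is known only through noisy experiments, the model used for control design differs from the plant that will be controlled. A robust design preserves safety by leaving a margin in the constraints and a penalty in the cost. One then wants to know how much performance these precautions sacrifice.

For the Linear Quadratic Regulator, [2] answers this question in three steps. The robust objective is shown to dominate the true cost. A good controller for the true plant is shown to be feasible for the robust program. Its objective value is then compared with its true cost. This scheme was carried over to output feedback in [3] and, through the Input-Output Parametrization (IOP) of [4], in [5]. The work [6] treats finite horizons with an uncertain free response.

Safety constraints complicate the second step, because the optimal controller may violate the tightened constraints. For state feedback, [7] replaces it with a more cautious model-based controller. Furieri, Guo, Martin and Ferrari-Trecate [1] obtain the corresponding result for noisy output feedback. Their proof, the only one we know of, expands the perturbed closed-loop responses in Neumann series. It establishes feasibility by comparing six tightening functions with six others.

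### A. Contributions

We prove the main result of [1], its Theorem 2, without invoking any lemma from that paper. All twelve tightening functions turn out to encode one property, safety under enlarged measurement noise, at two different noise levels. Feasibility then becomes an inclusion between two sets of trajectories, which follows from the single estimate (19). The six comparisons disappear, as do the series and the explicit formulas for the perturbed responses. One cost lemma, applied in both directions, completes the proof. It gives the product bound (14), which implies the original bound and holds on a wider range of model errors.

Several ingredients are borrowed. The three-step scheme, including the swap of true and estimated plants, comes from [2], [7]. Absorbing model error into a disturbance is standard in robust predictive control; see [7, Sec. 2.2] and [8]. Closest to our viewpoint, [7, Sec. 3] notes that its cautious constraints resemble its robust ones with a doubled parameter and enlarged noise, but it verifies feasibility constraint by constraint. Our Lemma 2 is the inequality of [1, Lemma 1], which builds on [5], [6]; we shorten its derivation and keep its final squaring step. What we add is the exact description of the constraints of [1] by noise levels, and the proof that this description permits.

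### B. Paper structure

Section II sets up the control problem. Section III states the synthesis program and develops the exchange between model mismatch and noise. Section IV contains the suboptimality theorem, and Section V concludes. Proofs not given in the text are in the Appendix.

### C. Notation

For $q\in\{2,\infty\}$, $\|\cdot\|_q$ denotes the vector norm and the induced matrix norm. For a row vector, $\|\cdot\|_1$ is the sum of the absolute values of its entries. The Frobenius norm satisfies $\|AB\|_F\le\|A\|_F\|B\|_2$ and $\|AB\|_F\le\|A\|_2\|B\|_F$. A matrix is *causal* if it is block lower triangular, and *strictly causal* if its diagonal blocks also vanish. Results of [1] are numbered as in its arXiv version.

## II. Problem Statement: the Model-Based Case

Stacking the signals of a linear system over a finite horizon gives the feedback loop

$$
y=Gu+y_0+v,\qquad u=Ky+w. \tag{1}
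$$

Here $G$ is the strictly causal impulse response matrix, $y_0$ is the free response, and $K$ is a causal controller. We call any such pair $\mathcal P=(G,y_0)$ a *plant*. As in the analysis of [1], policies are linear, the cost weights are identities, and the noise $(v,w)$ has zero mean and identity covariance. The noise is bounded by $\|v\|_\infty\le v_\infty$ and $\|w\|_\infty\le w_\infty$.

The matrix $I-GK$ is unit lower triangular, so we may set

$$
Y=(I-GK)^{-1},\qquad U=KY,\qquad Z=I+UG.
$$

For any vectors $(v,w)$, the loop (1) has the unique *trajectory*

$$
y=Y(v+y_0+Gw),\qquad u=w+U(v+y_0+Gw). \tag{2}
$$

The cost is therefore

$$
J(\mathcal P,K)^2=\mathbb E\big[y^{\mathsf T}y+u^{\mathsf T}u\big]
=\left\|\begin{bmatrix}Y&YG&Yy_0\\ U&Z&Uy_0\end{bmatrix}\right\|_F^2. \tag{3}
$$

The safety constraints are $F_yy\le b_y$ and $F_uu\le b_u$. We will need them at several levels of measurement noise.

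**Definition 1.** A controller $K$ is *$\rho$-safe for $\mathcal P$* if every trajectory with $\|v\|_\infty\le\rho$ and $\|w\|_\infty\le w_\infty$ satisfies the safety constraints.

Maximizing over $(v,w)$ in (2) shows that $K$ is $\rho$-safe if and only if, for every row $j$,

$$
\begin{aligned}
\rho\|F_{y,j}Y\|_1+w_\infty\|F_{y,j}YG\|_1+F_{y,j}Yy_0&\le b_{y,j},\\
\rho\|F_{u,j}U\|_1+w_\infty\|F_{u,j}Z\|_1+F_{u,j}Uy_0&\le b_{u,j}.
\end{aligned} \tag{4}
$$

Unless stated otherwise, $\mathcal P$ now denotes the true plant, which is assumed to admit a $v_\infty$-safe controller. Let $K^\star$ minimize $J(\mathcal P,K)$ over such controllers. We write $U^\star$ for its response and $J^\star=J(\mathcal P,K^\star)>0$.

## III. The Data-Driven Case: Model Mismatch as Measurement Noise

### A. The synthesis program

The designer knows only an estimated plant $\widehat{\mathcal P}=(\widehat G,\widehat y_0)$, with $\widehat G$ strictly causal. The responses of a controller on this plant carry a hat.

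**Assumption 1.** There are $\epsilon_2,\epsilon_\infty>0$ such that $\Delta=G-\widehat G$ and $\delta_0=y_0-\widehat y_0$ satisfy $\|\Delta\|_q\le\epsilon_q$ and $\|\delta_0\|_q\le\epsilon_q$ for $q\in\{2,\infty\}$.

The design of [1] penalizes the cost through the function

$$
h(\gamma,X)=e^2+2e\|X\|_2,\qquad\text{where } e=\epsilon_2(2+\gamma\|X\|_2), \tag{5}
$$

which is nondecreasing in $\gamma\ge0$. For any plant, the penalized cost is given by

$$
J_\gamma(\mathcal P,K)^2=J(\mathcal P,K)^2+h(\gamma,G)\|Y\|_F^2+h(\gamma,y_0)\big(\|Y\|_F^2+\|U\|_F^2\big). \tag{6}
$$

To describe the constraints, we introduce for $\epsilon\tau<1$ the noise level

$$
\rho(\epsilon,\tau)=\frac{v_\infty+\epsilon(1+w_\infty)+\kappa}{1-\epsilon\tau}-\kappa,
\qquad \kappa=w_\infty\|\widehat G\|_\infty+\|\widehat y_0\|_\infty. \tag{7}
$$

The program of [1, Theorem 1] is then

$$
\begin{aligned}
\min_{K,\gamma,\tau}\quad&\frac{J_\gamma(\widehat{\mathcal P},K)}{1-\epsilon_2\gamma}\\
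\text{subject to}\quad&\|\widehat U\|_2\le\gamma<\epsilon_2^{-1},\qquad \|\widehat U\|_\infty\le\tau<\epsilon_\infty^{-1},\\
&K\text{ is }\rho(\epsilon_\infty,\tau)\text{-safe for }\widehat{\mathcal P}.
\end{aligned} \tag{8}
$$

Appendix A checks, by collecting terms, that this is the same program. Its *$\alpha$-variant* [1, Proposition 4] fixes $\alpha\in[0,\epsilon_2^{-1})$, replaces $J_\gamma$ by $J_\alpha$, and adds the constraint $\gamma\le\alpha$. Theorem 2 of [1] is stated for the first program and its proof works with the second, so we treat both.

### B. Exchanging plants

In the next two lemmas, $\mathcal P=(G,y_0)$ and $\mathcal P'=(G',y_0')$ are arbitrary plants under the same controller $K$. Primes mark the responses on $\mathcal P'$, and we put $D=G'-G$ and $d=y_0'-y_0$.

**Lemma 1 (Exchange).** Let $L$ stand for either $Y$ or $U$.

i) The trajectory $(y,u)$ of $\mathcal P$ under $(v,w)$ is also the trajectory of $\mathcal P'$ under $(v-d-Du,\,w)$.

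ii) $L'=L+L'DU$.

iii) If $q\in\{2,\infty\}$ and $\|D\|_q\|U\|_q\le\theta<1$, then $\|L'\|_q\le\|L\|_q/(1-\theta)$. When $q=2$, also $\|L'\|_F\le\|L\|_F/(1-\theta)$.

*Proof.* Statement i) holds because $Gu+y_0+v=G'u+y_0'+(v-d-Du)$. Applying it to $(G,0)$ and $(G',0)$ with $w=0$ gives $Lv=L'(v-DUv)$ for every $v$, which is ii). Taking norms in ii) gives $\|L'\|\le\|L\|+\theta\|L'\|$, which is iii). ∎

**Lemma 2 (Cost).** If $\|D\|_2\le\epsilon_2$, $\|d\|_2\le\epsilon_2$ and $\|U\|_2\le\gamma<\epsilon_2^{-1}$, then

$$
J(\mathcal P',K)\le\frac{J_\gamma(\mathcal P,K)}{1-\epsilon_2\gamma}.
$$

The proof is in Appendix B.

We return to the true and estimated plants. Suppose that $\|\widehat U\|_\infty\le\tau$, and let $u$ be the input of $\widehat{\mathcal P}$ under a noise $(\xi,w)$ with $\|w\|_\infty\le w_\infty$. By (2), $u=w+\widehat U(\xi+\widehat y_0+\widehat Gw)$. The noise created by exchanging $\widehat G$ and $G$ thus obeys

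$$
\|\Delta u\|_\infty\le\epsilon_\infty w_\infty+\epsilon_\infty\tau\big(\|\xi\|_\infty+\kappa\big). \tag{9}
$$

This estimate explains the form of (7) and recovers the safety guarantee of [1, Theorem 1].

**Proposition 1.** Let Assumption 1 hold, and let $(K,\gamma,\tau)$ be feasible for (8) or its $\alpha$-variant. Then $J(\mathcal P,K)$ is at most the objective value of this point, and $K$ is $v_\infty$-safe for $\mathcal P$.

*Proof.* The first claim is Lemma 2 applied from $\widehat{\mathcal P}$ to $\mathcal P$, together with $J_\gamma\le J_\alpha$ for $\gamma\le\alpha$. For the second, Lemma 1 i) shows that a trajectory of $\mathcal P$ under admissible noise $(v,w)$ is a trajectory of $\widehat{\mathcal P}$ with measurement noise $\xi=v+\delta_0+\Delta u$. By (9),

$$
\|\xi\|_\infty+\kappa\le v_\infty+\epsilon_\infty(1+w_\infty)+\kappa+\epsilon_\infty\tau\big(\|\xi\|_\infty+\kappa\big).
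$$

Hence $\|\xi\|_\infty\le\rho(\epsilon_\infty,\tau)$, and the trajectory satisfies the constraints. ∎

## IV. Suboptimality Analysis

Set $\eta=\epsilon_2\|U^\star\|_2$ and $\zeta=\epsilon_\infty\|U^\star\|_\infty$, and suppose that $\zeta<\frac12$. The cautious controller $K^c$ of [1, Lemma 3], with response $U^c$, is a minimizer of

$$
\begin{aligned}
\min_K\quad&J(\mathcal P,K)\\
\text{subject to}\quad&\|U\|_2\le\|U^\star\|_2,\qquad\|U\|_\infty\le\|U^\star\|_\infty,\\
&K\text{ is }\rho^c\text{-safe for }(G,\widehat y_0),
\end{aligned} \tag{10}
$$

where $\rho^c=\rho(2\epsilon_\infty,\|U^\star\|_\infty)$; see again Appendix A. Thus $K^c$ tolerates the noise level associated with twice the model error.

Whenever (10) is feasible, define as in [1]

$$
S(\epsilon_\infty)=\frac{J(\mathcal P,K^c)^2-{J^\star}^2}{{J^\star}^2}, \tag{11}
$$

$$
V^c=h(\alpha,\widehat y_0)+h(\|U^c\|_2,y_0),\qquad
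M^c=V^c+h(\alpha,\widehat G)+h(\|U^c\|_2,G). \tag{12}
$$

Since $\rho^c\ge v_\infty+\epsilon_\infty$, Lemma 1 i) with $D=0$ shows that $K^c$ is $v_\infty$-safe for $\mathcal P$. Therefore $S(\epsilon_\infty)\ge0$.

**Lemma 3 (Feasibility).** Let Assumption 1 hold with $\eta<\frac12$ and $\zeta<\frac12$. If $K$ is feasible for (10), then $(K,\widetilde\gamma,\widetilde\tau)$ is feasible for (8), where

$$
\widetilde\gamma=\frac{\|U^\star\|_2}{1-\eta},\qquad
\widetilde\tau=\frac{\|U^\star\|_\infty}{1-\zeta}. \tag{13}
$$

The proof, in Appendix C, shows that every trajectory tested by (8) has already been tested by (10). It never refers to $F_y$ or $F_u$. We can now state the main result, which is proved in Appendix D.

**Theorem 1.** Let Assumption 1 hold with $\eta<\frac12$ and $\zeta<\frac12$. Let $\alpha\in[\widetilde\gamma,\epsilon_2^{-1})$, and suppose that (10) is feasible. Then (8) and its $\alpha$-variant are feasible. Any optimal controller $\widehat K^\star$ of either program is $v_\infty$-safe for $\mathcal P$, and $\widehat J=J(\mathcal P,\widehat K^\star)$ satisfies

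$$
\frac{\widehat J^2}{{J^\star}^2}\le\frac{(1+M^c)\big(1+S(\epsilon_\infty)\big)}{(1-2\eta)^2}. \tag{14}
$$

In particular, if $\eta<\frac15$ and $\alpha\in\big[\sqrt2\,\widetilde\gamma,\ 5\|U^\star\|_2\big]$, then

$$
\begin{aligned}
\frac{\widehat J^2-{J^\star}^2}{{J^\star}^2}
&\le 9\eta+3M^c+3S(\epsilon_\infty)(1+M^c)\\
&\le 20\eta+4(M^c+V^c)+4S(\epsilon_\infty)(1+M^c+V^c).
\end{aligned} \tag{15}
$$

In this case, for $\epsilon_2\le1$ and with an absolute implied constant,

$$
20\eta+4(M^c+V^c)=\mathcal O\Big(\epsilon_2\big(1+\|U^\star\|_2\big)\big(1+\|G\|_2+\|y_0\|_2\big)^2\Big). \tag{16}
$$

The hypotheses of (15) are those of [1, Theorem 2]. Indeed, $\widetilde\gamma=\eta/(\epsilon_2(1-\eta))$, and $\eta<\frac15$ gives $5\|U^\star\|_2<\epsilon_2^{-1}$. The conclusion of that theorem is the last line of (15) together with the small-error estimate (16).

If $K^\star$ satisfies (4) strictly at $\rho=v_\infty$, then it is feasible for (10) once $\epsilon_\infty$ is small, because $\rho^c\to v_\infty$ and $\widehat y_0\to y_0$. In that case $S(\epsilon_\infty)=0$ and the gap is $\mathcal O(\epsilon_2)$. Like [1], we claim no rate for $S(\epsilon_\infty)$ when constraints are active.

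## V. Conclusions

We have reproved the finite-horizon suboptimality theorem of [1], under its original hypotheses and with smaller constants, by treating a change of plant as a change of measurement noise. The synthesis programs are unchanged, so their numerical implementation is unaffected. Since Proposition 1 and Lemma 3 only compare sets of trajectories, they also hold for safe sets that are not polytopes. The polytopic form is needed only to write safety as the finite list of inequalities (4).

## Appendix

### A. Programs (8) and (10) are those of [1]

*Variables.* The programs of [1] range over causal matrices $\Phi$ that satisfy the IOP equations

$$
\Phi_{yy}=I+G\Phi_{uy},\qquad \Phi_{yu}=\Phi_{yy}G=G\Phi_{uu},\qquad \Phi_{uu}=I+\Phi_{uy}G,
$$

with $\widehat G$ in place of $G$ for (8). Every causal $K$ gives the solution $(\Phi_{yy},\Phi_{yu},\Phi_{uy},\Phi_{uu})=(Y,YG,U,Z)$. Conversely, in any solution $\Phi_{yy}$ is unit lower triangular, and the causal controller $K=\Phi_{uy}\Phi_{yy}^{-1}$ satisfies $(I-GK)\Phi_{yy}=I$. It therefore has these responses, and we may optimize over $K$.

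*Objectives.* Squaring the expression $J_{UB}$ of [1, Lemma 1] gives (6) for $\widehat{\mathcal P}$. The objective of [1, Lemma 3] is the Frobenius norm in (3).

*Constraints.* The norm constraints are unchanged. For safety, let $(r,s,b)$ be either $(F_{y,j}\Phi_{yy},F_{y,j}\Phi_{yu},b_{y,j})$ or $(F_{u,j}\Phi_{uy},F_{u,j}\Phi_{uu},b_{u,j})$. With $\epsilon=\epsilon_\infty$ and responses taken on $\widehat G$, the constraints built from $f_{1,j},\dots,f_{6,j}$ in [1, Lemma 2] all read

$$
\frac{v_\infty\|r\|_1}{1-\epsilon\tau}
+w_\infty\left(\|s\|_1+\frac{\epsilon+\epsilon\tau\|\widehat G\|_\infty}{1-\epsilon\tau}\|r\|_1\right)
+\left(r\widehat y_0+\frac{\epsilon+\epsilon\tau\|\widehat y_0\|_\infty}{1-\epsilon\tau}\|r\|_1\right)\le b. \tag{17}
$$

The total coefficient of $\|r\|_1$ is

$$
\frac{v_\infty+\epsilon(1+w_\infty)+\epsilon\tau\kappa}{1-\epsilon\tau}=\rho(\epsilon,\tau).
$$

By (4), these constraints are exactly $\rho(\epsilon_\infty,\tau)$-safety for $\widehat{\mathcal P}$. The constraints built from $\phi_{1,j},\dots,\phi_{6,j}$ in [1, Lemma 3] are (17) with $\epsilon=2\epsilon_\infty$, $\epsilon\tau=2\zeta$, and responses taken on $G$. They are therefore exactly $\rho^c$-safety for $(G,\widehat y_0)$.

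### B. Proof of Lemma 2

Let $k=(1-\epsilon_2\gamma)^{-1}\ge1$. Lemma 1 iii) gives $\|U'\|_2\le k\gamma$ and $\|L'\|_F\le k\|L\|_F$ for $L\in\{Y,U\}$. For $X\in\{G,y_0\}$, Lemma 1 ii) gives

$$
L'X'=LX+L'(X'-X+DUX). \tag{18}
$$

The factor in parentheses has 2-norm at most the number $e$ in (5). Hence $\|L'X'\|_F\le k(\|LX\|_F+e\|L\|_F)$. Squaring, and using $\|LX\|_F\le\|L\|_F\|X\|_2$ in the cross term, we obtain

$$
\|L'X'\|_F^2\le k^2\big(\|LX\|_F^2+h(\gamma,X)\|L\|_F^2\big).
$$

We use this for the blocks $Y'G'$, $Y'y_0'$ and $U'y_0'$ of (3). For $(L,X)=(U,G)$, identity (18) says that $Z'=(I+U'D)Z$. Thus

$$
\|Z'\|_F\le(1+k\epsilon_2\gamma)\|Z\|_F=k\|Z\|_F.
$$

Summing the squared bounds over the blocks of (3) gives $J(\mathcal P',K)^2\le k^2J_\gamma(\mathcal P,K)^2$. ∎

### C. Proof of Lemma 3

Lemma 1 iii), with $\theta=\eta$ and $\theta=\zeta$ respectively, gives $\|\widehat U\|_2\le\widetilde\gamma$ and $\|\widehat U\|_\infty\le\widetilde\tau$. Moreover, $\epsilon_2\widetilde\gamma=\eta/(1-\eta)<1$ and $t:=\epsilon_\infty\widetilde\tau=\zeta/(1-\zeta)<1$.

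Take a trajectory $(y,u)$ of $\widehat{\mathcal P}$ under $(\xi,w)$, with $\|\xi\|_\infty\le\rho(\epsilon_\infty,\widetilde\tau)$ and $\|w\|_\infty\le w_\infty$. By Lemma 1 i), it is also the trajectory of $(G,\widehat y_0)$ under $(\xi-\Delta u,w)$. Using (9), then (7) and $(1+t)/(1-t)=1/(1-2\zeta)$, we find

$$
\begin{aligned}
\|\xi-\Delta u\|_\infty+\kappa
&\le(1+t)\big(\|\xi\|_\infty+\kappa\big)+\epsilon_\infty w_\infty\\
&\le\frac{v_\infty+\epsilon_\infty(1+w_\infty)+\kappa}{1-2\zeta}+\epsilon_\infty w_\infty\\
&\le\frac{v_\infty+2\epsilon_\infty(1+w_\infty)+\kappa}{1-2\zeta}=\rho^c+\kappa.
\end{aligned} \tag{19}
$$

Since $K$ is $\rho^c$-safe for $(G,\widehat y_0)$, the trajectory satisfies the safety constraints. ∎

### D. Proof of Theorem 1

By Lemma 3 and $\widetilde\gamma\le\alpha$, the point $(K^c,\widetilde\gamma,\widetilde\tau)$ is feasible for both programs. Proposition 1 shows that $\widehat K^\star$ is safe and that $\widehat J$ is at most the optimal value. Since $J_{\widetilde\gamma}\le J_\alpha$, for either program we have

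$$
\widehat J\le\frac{J_\alpha(\widehat{\mathcal P},K^c)}{1-\epsilon_2\widetilde\gamma}
=\frac{1-\eta}{1-2\eta}\,J_\alpha(\widehat{\mathcal P},K^c). \tag{20}
$$

Write $J_c=J(\mathcal P,K^c)$, and note that $\|Y^c\|_F^2+\|U^c\|_F^2\le J_c^2$ by (3). Let $\widehat Y,\widehat U$ be the responses of $K^c$ on $\widehat{\mathcal P}$. Apply Lemma 2 and Lemma 1 iii) from $\mathcal P$ to $\widehat{\mathcal P}$ with $\gamma=\|U^c\|_2$, so that $\epsilon_2\gamma\le\eta$. They give

$$
\begin{aligned}
(1-\eta)^2J(\widehat{\mathcal P},K^c)^2&\le\big(1+h(\|U^c\|_2,G)+h(\|U^c\|_2,y_0)\big)J_c^2,\\
(1-\eta)^2\big(\|\widehat Y\|_F^2+\|\widehat U\|_F^2\big)&\le J_c^2.
\end{aligned}
$$

Multiply the second inequality by $h(\alpha,\widehat G)+h(\alpha,\widehat y_0)$ and add it to the first. By (6) and (12),

$$
(1-\eta)^2J_\alpha(\widehat{\mathcal P},K^c)^2\le(1+M^c)J_c^2.
$$

Together with (20) and (11), this proves (14).

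On $[0,\frac15]$ we have $(1-2\eta)^{-2}\le1+9\eta\le3$. The first inequality holds because its left side is convex and it is true at both endpoints. By (14), the relative gap is at most

$$
9\eta+(1+9\eta)\big(M^c+S(\epsilon_\infty)(1+M^c)\big).
$$

Since $M^c$, $V^c$ and $S(\epsilon_\infty)$ are nonnegative, (15) follows.

Finally, let $\epsilon_2\le1$, $g=\|U^\star\|_2$ and $x=1+\|G\|_2+\|y_0\|_2$. Every term $h(a,X)$ of $M^c+V^c$ has $a\le5g<\epsilon_2^{-1}$ and $\|X\|_2\le x$. The number $e$ in (5) is then at most $3x$ and at most $5\epsilon_2(1+g)x$. Therefore

$$
h(a,X)=e\,(e+2\|X\|_2)\le25\,\epsilon_2(1+g)x^2.
$$

Since $\eta=\epsilon_2g$, this proves (16). ∎
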